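# A Short Proof of the Consistency of the Kernel Rule for Function Classification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random element $X$ of a metric space and a random label $Y\in\{0,1\}$. Abraham, Biau and Cadre proved that the moving window classifier is consistent, and strongly consistent, under a differentiation assumption and conditions on covering numbers. We derive both results from one elementary lemma, which uses neither a regression estimate nor McDiarmid's inequality. The argument also weakens their conditions for strong consistency: the covering number need not be squared, and no summability of tail probabilities is required.

*Index Terms* — Classification, moving window rule, strong consistency, covering numbers.

*AMS Classification*: 62G08, 62H30.

## 1 Introduction

A curve, such as a spectrum or a speech recording, can be classified by letting the labelled curves near it vote. To formalize this, let $(X,Y)$ be a random pair in $\mathcal F\times\{0,1\}$, where $(\mathcal F,\rho)$ is a metric space. Write $\mu$ for the law of $X$ and $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. The smallest possible probability of error, $L^*$, is attained by the *Bayes rule* $g^*(x)=\mathbf 1_{\{\eta(x)>1/2\}}$.

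Let $(X_1,Y_1),(X_2,Y_2),\ldots$ be independent copies of $(X,Y)$, and let $B_{x,h}$ be the closed ball with center $x$ and radius $h$. For a smoothing factor $h=h_n>0$, the *moving window rule* is
$$
g_n(x)=\begin{cases}1&\text{if }\sum_{i=1}^n(2Y_i-1)\mathbf 1_{\{X_i\in B_{x,h}\}}>0,\\ 0&\text{otherwise.}\end{cases}\tag{1.1}
$$
Its probability of error is
$$
L_n=\mathbf P\{g_n(X)\ne Y\mid (X_1,Y_1),\ldots,(X_n,Y_n)\}.
$$
The rule is *consistent* if $\mathbf EL_n\to L^*$, and *strongly consistent* if $L_n\to L^*$ almost surely.

In $\mathbb R^d$, strong consistency holds for all distributions when $h\to0$ and $nh^d\to\infty$ (Devroye and Krzyżak [6]; see also Devroye, Györfi and Lugosi [5], Chapter 10). Abraham, Biau and Cadre [1] showed that this universality is lost in function spaces, and gave sufficient conditions for both kinds of consistency. Younso [10] extended their results to dependent data. Forzani, Fraiman and Llop [7] obtained mean square consistency of kernel regression in metric spaces, under different hypotheses, from a version of Stone's theorem.

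The proof in [1] bounds $L_n-L^*$ by the $L_1$ error of an auxiliary regression estimate. That error is controlled through a variance bound and the integral of $1/\mu(B_{x,h})$. Strong consistency then takes two more arguments: McDiarmid's inequality on a growing sequence of totally bounded sets, and a separate treatment of their complements.

We work directly with the vote in (1.1). After discarding points that contribute little to the excess risk, one application of Markov's inequality shows that the vote at each remaining point is exponentially unlikely to be wrong. The mass of the wrongly classified remaining points therefore has exponentially small *expectation*. This gives almost sure convergence as well, so there is no need to prove that any functional of the sample concentrates around its mean.

The ingredients have precedents. Chaudhuri and Dasgupta [2] proved strong consistency of the nearest neighbor rule by removing an "effective boundary" and integrating pointwise exponential bounds, and we follow that strategy. Chen and Shah [3], Section 4.2.2, give finite-sample bounds of this type for the fixed-radius rule; see also their Section 3.3.3 for the use of covering numbers. These analyses control two events, one concerning the locations of the neighbors and one concerning their labels. Here an observation outside the window casts the vote $0$, so that a single exponential moment, in the manner of Bernstein and of Chernoff [4], handles both without conditioning. From [1] we keep the observation that a ball of radius $h/2$ lies in the window of each of its points.

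Section 2 gives a short version of the counterexample of [1] and is not used afterwards. Section 3 states the consistency theorems, and Section 4 proves them without appeal to any of the works cited.

## 2 Failure of universal consistency

Fix any positive sequence $h_n\to0$. As in [1], we take $Y=1$, so that $L^*=0$, and arrange for the window around $X$ to be empty with high probability.

**Example** Let $(e_{k,j})_{k,j\ge1}$ be orthonormal in $\mathcal F=L_2[0,1]$. For each $k\ge1$, choose a positive integer $m_k$ such that $m_k\ge n^2$ for the finitely many $n$ with $h_n\ge2^{-k-1}$. Let the $J_k$ be independent and uniform on $\{1,\ldots,m_k\}$, and set
$$
X=\sum_{k\ge1}2^{-k}e_{k,J_k}.
$$
If $h_n<1/2$, pick $k$ with $2^{-k-1}\le h_n<2^{-k}$. Two copies of $X$ can be within distance $h_n$ only if they share the index $J_k$. Hence $B_{X,h_n}$ contains an observation with probability at most $n/m_k\le1/n$. An empty window yields the label $0$, so $\mathbf EL_n\ge1-1/n$.

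Here $\eta$ is constant and $X$ lies in a totally bounded set. Even for such distributions, then, $h$ must be related to the size of that set.

## 3 Consistency in metric spaces

### 3.1 Notation and assumptions

We use the two assumptions of [1]. The first is that there are totally bounded measurable sets $\mathcal F_k\subset\mathcal F$ with
$$
\mathcal F_1\subset\mathcal F_2\subset\cdots\qquad\text{and}\qquad\mu\Big(\bigcup_{k\ge1}\mathcal F_k\Big)=1.\tag{H1}
$$
The *covering number* $\mathcal N_k(r)$ is the least integer $N\ge1$ such that $N$ open balls of radius $r$, centered in $\mathcal F$, cover $\mathcal F_k$. The complement of a set $\mathcal G\subset\mathcal F$ is written $\mathcal G^c$.

At points where $\mu(B_{x,h})>0$, put
$$
\bar\eta_h(x)=\frac1{\mu(B_{x,h})}\int_{B_{x,h}}\eta\,\mathrm d\mu .
$$
The second assumption is that
$$
\lim_{h\to0}\mu\big\{x:|\bar\eta_h(x)-\eta(x)|>\varepsilon\big\}=0\quad\text{for every }\varepsilon>0.\tag{H2}
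$$

Under (H1), $\mu$ is carried by a closed separable subspace. The metric is jointly measurable there, which justifies the use of Fubini's theorem below.

### 3.2 Examples

• In $\mathbb R^d$, the cubes $\mathcal F_k=[-k,k]^d$ satisfy (H1), with $\mathcal N_k(h/2)=O(h^{-d})$ as $h\to0$. Assumption (H2) follows from the Lebesgue–Besicovitch differentiation theorem.

• Let $\mathcal F=C[0,1]$ with the supremum norm, and suppose that $X$ is almost surely Hölder of a fixed order $\alpha\in(0,1]$. The sets $\mathcal F_k$ of functions with Hölder norm at most $k$ satisfy (H1), and $\log\mathcal N_k(h/2)=O(h^{-1/\alpha})$ (van der Vaart and Wellner [9], Section 2.7, after Kolmogorov and Tihomirov [8]). Assumption (H2) holds, for instance, if $\eta$ is continuous $\mu$-almost everywhere.

### 3.3 Results

The first statement is Theorem 3.1 of [1].

**Theorem 3.1** [CONSISTENCY] *Under* (H1) *and* (H2), *suppose that $h\to0$ and that $\mathcal N_k(h/2)/n\to0$ for each fixed $k$. Then $\mathbf EL_n\to L^*$.*

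One additional logarithm gives almost sure convergence.

**Theorem 3.2** [STRONG CONSISTENCY] *Under* (H1) *and* (H2), *suppose that $h\to0$ and that $\mathcal N_k(h/2)(\log n)/n\to0$ for each fixed $k$. Then $L_n\to L^*$ almost surely.*

Theorem 3.2 of [1] is the following consequence.

**Corollary 3.1** *Under* (H1) *and* (H2), *suppose that $h\to0$ and that some nondecreasing sequence $(k_n)$ of positive integers satisfies*
$$
\sum_{n\ge1}\mu(\mathcal F_{k_n}^c)<\infty\qquad\text{and}\qquad\frac{n}{(\log n)\,\mathcal N_{k_n}^2(h/2)}\to\infty .
$$
*Then $L_n\to L^*$ almost surely.*

**Remark 1** Theorem 3.2 is strictly stronger than the corollary. If $\mu$ is uniform on $[0,1]^d$, the hypotheses of the corollary force $nh^{2d}/\log n\to\infty$, whereas the theorem needs only $nh^d/\log n\to\infty$. In the Hölder example, any $h\to0$ with $h(\log n)^\alpha\to\infty$ makes $\mathcal N_k(h/2)=n^{o(1)}$ for each $k$. Strong consistency then follows under (H2), whatever the tail of the Hölder norm of $X$.

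## 4 Proofs

### 4.1 A preliminary result

At a point $x$, the predictions $0$ and $1$ err with probabilities $\eta(x)$ and $1-\eta(x)$, and $g^*$ selects the smaller. This gives the standard identity
$$
L_n-L^*=\int|2\eta-1|\,\mathbf 1_{\{g_n\ne g^*\}}\,\mathrm d\mu .\tag{4.1}
$$

**Lemma 4.1** *Assume* (H1), (H2) *and $h\to0$. For every $\varepsilon\in(0,1)$, there are integers $k$, $n_0$ and random variables $R_n\ge0$ such that, for all $n\ge n_0$,*
$$
0\le L_n-L^*\le7\varepsilon+R_n\qquad\text{and}\qquad\mathbf ER_n\le\exp\Big(-\frac{\varepsilon^3n}{\mathcal N_k(h/2)}\Big).
$$

**Proof** By (H1), choose $k$ with $\mu(\mathcal F_k^c)\le\varepsilon$. Cover $\mathcal F_k$ by $N=\mathcal N_k(h/2)$ balls of radius $h/2$, and let $U_n$ be the union of those with mass at least $\varepsilon/N$. The others have total mass at most $\varepsilon$, so $\mu(U_n^c)\le2\varepsilon$. Define the nonrandom set
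$$
G_n=\big\{x\in U_n:\ |\bar\eta_h(x)-\eta(x)|\le\varepsilon,\ \ |2\eta(x)-1|\ge4\varepsilon\big\},
$$
and put $R_n=\mu\{x\in G_n:g_n(x)\ne g^*(x)\}$.

In (4.1), the points outside $U_n$ contribute at most $2\varepsilon$. Those with $|\bar\eta_h-\eta|>\varepsilon$ contribute at most $\varepsilon$ for $n$ large, by (H2). Those with $|2\eta-1|<4\varepsilon$ contribute at most $4\varepsilon$, and $G_n$ contributes at most $R_n$. This proves the first assertion.

Now fix $x\in G_n$ and let $p=\mu(B_{x,h})$. A ball of radius $h/2$ containing $x$ lies in $B_{x,h}$, so $p\ge\varepsilon/N$. Consider the votes in favor of $g^*(x)$,
$$
V_i=(2g^*(x)-1)(2Y_i-1)\mathbf 1_{\{X_i\in B_{x,h}\}}\in\{-1,0,1\}.
$$
They are independent and identically distributed, with $\mathbf EV_1^2=p$ and
$$
\mathbf EV_1=(2g^*(x)-1)(2\bar\eta_h(x)-1)\,p\ \ge\ \big(|2\eta(x)-1|-2\varepsilon\big)p\ \ge\ 2\varepsilon p .
$$
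By (1.1), $g_n(x)\ne g^*(x)$ implies $\sum_{i=1}^nV_i\le0$. Markov's inequality and the bound $e^u\le1+u+u^2$ for $|u|\le1$ therefore give
$$
\mathbf P\{g_n(x)\ne g^*(x)\}\le\big(\mathbf Ee^{-\varepsilon V_1}\big)^n\le\big(1-2\varepsilon^2p+\varepsilon^2p\big)^n\le e^{-\varepsilon^3n/N}.
$$
Integrating over $x\in G_n$ proves the second assertion, by Fubini's theorem. ■

### 4.2 Proof of Theorem 3.1

In Lemma 4.1, the hypothesis gives $\mathbf ER_n\to0$. Hence $\limsup_n(\mathbf EL_n-L^*)\le7\varepsilon$, and $\varepsilon$ is arbitrary. ■

### 4.3 Proof of Theorem 3.2

The hypothesis now gives $\mathbf ER_n\le n^{-2}$ for $n$ large. Thus $\sum_{n\ge n_0}R_n$ has finite expectation, and $R_n\to0$ almost surely. Hence $\limsup_n(L_n-L^*)\le7\varepsilon$ almost surely. Take $\varepsilon=1/2,1/3,\ldots$ to conclude. ■

### 4.4 Proof of Corollary 3.1

Since $\mu(\mathcal F_{k_m}^c)\to0$, the sets $(\mathcal F_{k_m})_{m\ge1}$ satisfy (H1). For fixed $m$ and all $n\ge m$,
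$$
\mathcal N_{k_m}(h/2)\le\mathcal N_{k_n}(h/2)\le\mathcal N_{k_n}^2(h/2)=o(n/\log n).
$$
Theorem 3.2 therefore applies to these sets. ■
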